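# Nearly Tight Lower Bounds for Histogram Uncertainty Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bienstock's histogram model with $K$ bands and $H$ tiers, where the tiers cut the assets into $C\ge2$ classes. Under the Exponential Time Hypothesis, approximating the worst-case shortfall within any finite factor takes time $2^{\Omega(KC)}$ for each fixed arrangement of tiers, and $2^{\Omega(K2^H)}$ for each fixed $K\ge2$. For fixed accuracy, a randomized approximation scheme matches both exponents up to a doubly logarithmic factor. With no complexity assumption, the same worst-case lower bounds hold for the size of constant-factor linear and semidefinite relaxations. Our examples use exact band counts and high-precision data.

## 1 Introduction

This paper asks how far the algorithms and relaxations known for histogram uncertainty sets can be improved.

In the histogram model of Bienstock [B07], an adversary lowers the returns of $n$ assets. Relative shortfalls are sorted into $K$ *bands*, and the number of assets in each band is bounded above and below. In addition, each of $H$ sets of assets, the *tiers*, has a budget for its total shortfall. Finding the worst shortfall of a given portfolio is the *adversarial problem*. It is the separation step in the cutting-plane method of [B07].

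For a long-only portfolio and fixed $K$ and $H$, [B07, Theorem 2.3] gives a scheme with relative error $\epsilon$ whose running time is dominated by
$$(n^{K+3}\epsilon^{-1})^{2^H}. \tag{1}$$
The author expects that this can be lowered, with some exponential dependence on $K$ and $H$ surviving. He also studies a compact linear relaxation, which is very accurate on his data, and suggests tightening it with cuts. It is natural to ask whether the product $K2^H$ in the exponent of (1) is an artifact, and whether some small convex model is always accurate.

### 1.0.1 This paper

Call two assets equivalent if they lie in the same tiers. Let $C\le 2^H-1$ be the number of equivalence classes, leaving out assets that lie in no tier. Our main result is that, for $K\ge4$ and *every* arrangement of tiers with $C\ge2$, histogram sets can encode any 3-CNF formula with $\Omega(KC)$ clauses. For one particular arrangement we encode $\Omega(K2^H)$ clauses with fewer than $K2^H$ assets, and $K\ge2$ suffices.

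Below, $L$ is the input length and ETH is the Exponential Time Hypothesis.

- **Running time.** Under ETH, no finite approximation factor is achievable in time $2^{o(KC)}L^{O(1)}$, with a lower bound of order $KC$ in the exponent for each fixed arrangement. For each fixed $K\ge2$ the exponent must be of order $K2^H$, so the dependence on $H$ is doubly exponential. This last bound also applies to estimating the robust portfolio value within relative error $1/(8K)$ (Theorem 3.1).
- **A nearly matching algorithm.** For long-only portfolios and fixed $\epsilon$, randomized time $2^{O(KC\log\log KC)}L^{O(1)}$ suffices (Theorem 3.2).
- **Convex models.** In the worst case, a linear, second-order cone or semidefinite relaxation that is accurate within a constant factor has size $2^{\Omega(KC)}$ (Theorem 3.4). This uses a theorem of Pelleriti and Pokutta [PP26] and no complexity assumption.

Section 1.1 reviews earlier work. Section 2 contains the constructions and Section 3 derives their consequences. The algorithm is in the Appendix.

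### 1.1 Related work

Without tiers, multi-band uncertainty has a compact linear robust counterpart [BD12], as does the single-band model of [BS04].

With disjoint tiers and equal nominal returns, feasibility in the histogram model is essentially the scheduling of $K$ job types on related machines. Koutecký and Zink [KZ20] prove that problem W[1]-hard in the number of types. Theirs is the reduction closest to ours: it also leaves no slack in the capacities, and it uses three types to record a choice. Combined with [BDW26], it forces an exponent linear in the number of types when there are many machines.

Doron-Arad, Grandoni and Kulik [DGK24] study overlapping budgets on a short path. They give a parameterized approximation scheme and, unless FPT $=$ W[1], exclude a fully polynomial one. Doubly exponential lower bounds under ETH are known for integer cones [KLMPS24] and for high-multiplicity bin packing [JOP25].

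Our encoding theorem is in the spirit of the universality theorem of De Loera and Onn [DO06]. Nearly coprime denominators were used to separate equations in [W18], and routing by edge coloring is familiar from Clos networks [C53].

### 1.1.1 Critique

These results do not settle the questions raised by (1). A machine in [KZ20] records one choice among $O(K)$, which is $O(\log K)$ bits, and it has a capacity constraint of its own. To reach $K2^H$ we need every class to record $\Omega(K)$ bits, while exponentially many classes share only $H$ constraints. The doubly exponential bounds concern items that are described implicitly, whereas our assets are listed one by one. Finally, an asset contributes the same amount to every tier that contains it, so the coefficients of different tiers cannot be chosen independently.

## 2 Our work

### 2.1 Histogram model

We use formulation (127)–(132) of [B07], which has no idiosyncratic errors ($\Omega=0$). A *model* consists of the following rational data:

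**(H.1)** Nominal returns $\bar\mu_j>0$, for $1\le j\le n$.

**(H.2)** Endpoints $0=\gamma_0<\gamma_1<\dots<\gamma_K\le1$ and integers $0\le n_i\le N_i$. We write $\Delta_i=\gamma_i-\gamma_{i-1}$.

**(H.3)** Tiers $T_h$ with budgets $b_h$, for $1\le h\le H$.

Its uncertainty set $\mathcal D$ consists of the shortfall vectors $\delta$ for which some map $\pi$ from assets to $\{0,\dots,K\}$ satisfies:

**(H.4)** $\delta_j=0$ if $\pi(j)=0$, and $\gamma_{i-1}\bar\mu_j\le\delta_j\le\gamma_i\bar\mu_j$ if $\pi(j)=i\ge1$.

**(H.5)** $n_i\le|\pi^{-1}(i)|\le N_i$ for $1\le i\le K$.

**(H.6)** $\sum_{j\in T_h}\delta_j\le b_h$ for all $h$.

For a portfolio $x\ge0$, the adversarial problem is to compute $V^*(x)=\max\{x^T\delta:\delta\in\mathcal D\}$.

The *signature* of asset $j$ is $\{h:j\in T_h\}$. A *pattern* $\mathcal P$ is a family of nonempty subsets of $\{1,\dots,H\}$, and we write $C=|\mathcal P|$. A model *has pattern* $\mathcal P$ if all its nonempty signatures belong to $\mathcal P$.

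Our constructions work for any endpoints that satisfy the following.

**Assumption 2.1** $\Delta_1\le\Delta_2\le\dots\le\Delta_K$.

**Definition 2.2** A model *represents* $Y\subseteq\{0,1\}^I$ if there are distinct assets $j(v)$ and indices $i(v)$, for $v\in I$, such that the affine map
$$y_v(\delta)=\frac{\delta_{j(v)}/\bar\mu_{j(v)}-\gamma_{i(v)-1}}{\Delta_{i(v)}}\qquad(v\in I) \tag{2}$$
takes $\mathcal D$ onto $Y$.

In a 3-CNF formula we allow repeated literals, and we assume that every variable occurs.

**Theorem 2.3** *Let $K\ge4$, let the endpoints satisfy Assumption 2.1, and let $\mathcal P$ be any pattern with $C\ge2$. The satisfying assignments of any 3-CNF formula with at most $KC/5400$ clauses are represented by a model with these endpoints, pattern $\mathcal P$ and $n\le K2^{O(C)}$ assets.*

**Theorem 2.4** *Let $K\ge2$ and $H\ge4$, let the endpoints satisfy Assumption 2.1, and put $N=(K-1)2^{H-4}$. The 0/1 solutions of any integer linear equation in $N$ variables are represented by a model with these endpoints, $H$ tiers and $n=4N$ assets.*

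In both theorems the model is computed in time polynomial in $n$ and the length of the input. Moreover, any one chosen variable $v$ can be given $i(v)=1$.

### 2.1.1 Comments on the model

(i) In [B07] a budget is written $(1-\Lambda_h)\sum_{j\in T_h}\bar\mu_j$ with $\Lambda_h\ge0$. This is equivalent to (H.3), since a budget above $\sum_{j\in T_h}\bar\mu_j$ may be lowered to that value.

(ii) The verbal definition in [B07] excludes the upper end of each band. In our examples every shortfall is forced to the lower end of its band, so both conventions give the same set.

(iii) The proof of (1) places all but $H$ of the displaced assets at upper ends. Our examples show that lower ends must also be allowed there. We do not rely on that proof.

### 2.2 General encoding methodology

We set the budgets so that a positive combination of them equals the least value that the band counts permit. Every tier is then tight, and $\mathcal D$ is described by equations.

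Fix a pattern $\mathcal P$. Below, $i$ ranges over $1,\dots,K-1$ and $c$ over $\mathcal P$. An *array system* is given by:

**(A.1)** Positive integers $\lambda_1,\dots,\lambda_H$. We write $\lambda(c)=\sum_{h\in c}\lambda_h$.

**(A.2)** Integers $g_1>\dots>g_{K-1}>0$, and integers $r_i,s_c$ with $\sum_cs_c=\sum_ig_ir_i$.

**(A.3)** Integers $m_{ic}\ge0$, not all zero, and rationals $a_{ic},e_c$.

For an integer array $q$, put
$$u_c=\sum_ig_iq_{ic}-s_c,\qquad v_c=\sum_ia_{ic}q_{ic}-e_c.$$
The constraints of the system are
$$0\le q_{ic}\le m_{ic}\quad\forall i,c,\qquad \sum_cq_{ic}=r_i\quad\forall i, \tag{3}$$
$$\sum_{c\ni h}u_c/\lambda(c)=0\quad\forall h, \tag{4}$$
$$\sum_{c\ni h}v_c/\lambda(c)=0\quad\forall h. \tag{5}$$
The system is *balanced* if every integer solution of (3) and (4) has $\sum_cv_c=0$.

**Lemma 2.5** *Suppose Assumption 2.1 holds. From a balanced array system one can compute a model whose assets form cells $(i,c)$, where cell $(i,c)$ has $m_{ic}$ assets of signature $c$, such that $\delta\in\mathcal D$ if and only if*

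*(a) $\delta_j/\bar\mu_j\in\{\gamma_{i-1},\gamma_i\}$ for every asset $j$ of every cell $(i,c)$, and*

*(b) the numbers $q_{ic}$ of assets of cell $(i,c)$ with $\delta_j/\bar\mu_j=\gamma_i$ solve (3)–(5).*

*The time is polynomial in $n=\sum m_{ic}$ and the length of the data.*

*Proof.* Let $m_i=\sum_cm_{ic}$. We may assume $0\le r_i\le m_i$, since otherwise (3) has no solution and a negative budget gives $\mathcal D=\emptyset$. Write $(i_j,c_j)$ for the cell of asset $j$. For a small $\xi>0$, and with $r_0=r_K=m_K=0$, set
$$\bar\mu_j=\frac{g_{i_j}+\xi a_{i_jc_j}}{\Delta_{i_j}\lambda(c_j)},\qquad n_i=N_i=m_i-r_i+r_{i-1}\quad(1\le i\le K), \tag{6}$$
$$b_h=\sum_{j\in T_h}\gamma_{i_j-1}\bar\mu_j+\sum_{c\ni h}\frac{s_c+\xi e_c}{\lambda(c)}.$$

Since $\sum_in_i=n$, any $\pi$ satisfying (H.5) puts every asset in a band. The least shortfall of tier $h$ under $\pi$, minus its budget, has the form
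$$\sum_{j\in T_h}\gamma_{\pi(j)-1}\bar\mu_j-b_h=X_h(\pi)+\xi X'_h(\pi), \tag{7}$$
where $X_h$ and $X_h'$ do not depend on $\xi$.

Let $Q$ be a common denominator of all the numbers $\gamma_kg_i/(\Delta_i\lambda(c))$ and $s_c/\lambda(c)$. Then $QX_h$ is an integer. Also
$$|X_h'|<Z:=1+\sum_j|a_{i_jc_j}|/\Delta_{i_j}+\sum_c|e_c|.$$
Take any rational $0<\xi\le1/(QZ)$ of polynomial length. In particular, all $\bar\mu_j$ are positive.

Suppose $\delta\in\mathcal D$, with map $\pi$. Then (7) is at most zero. Hence $X_h<1/Q$, and so $X_h\le0$, for all $h$. On the other hand, (A.2) gives
$$\sum_h\lambda_hX_h(\pi)=\sum_j(\gamma_{\pi(j)-1}-\gamma_{i_j-1})\frac{g_{i_j}}{\Delta_{i_j}}-\sum_ig_ir_i. \tag{8}$$

The ratios $g_i/\Delta_i$ strictly decrease with $i$. Thus, if $i_j<i_{j'}$ and $\pi(j)>\pi(j')$, exchanging the two bands strictly lowers (8). A map with no such pair fills the bands in order of $i_j$. By (6), it sends exactly $r_i$ of the assets with $i_j=i$ to band $i+1$ and the rest to band $i$. For a map of this form (8) equals zero, so (8) is positive for every other map satisfying (H.5).

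It follows that $\pi$ has this form and that every $X_h$ is zero. Let $q_{ic}$ count the assets of cell $(i,c)$ sent to band $i+1$. Then (3) holds, and $X_h$ and $X_h'$ are the left sides of (4) and (5). So (4) holds and $X_h'\le0$ for all $h$. By balance, $\sum_h\lambda_hX'_h=\sum_cv_c=0$, which yields (5).

Thus (7) vanishes for every $h$. Each asset lies in some tier, so each $\delta_j$ is at the lower end of its band. This proves (a) and (b).

Conversely, given (a) and (b), assign each asset to the band whose lower end it occupies. The counts are those of (6), and (7) vanishes for every $h$. ■

The next two facts let one equation do the work of many. The first is standard.

**Remark 2.6** Let $B\ge2$ and $\nu_0,\dots,\nu_\ell$ be integers, with $|\nu_k|<B$ for $k<\ell$. If $\sum_kB^k\nu_k=0$, then all $\nu_k$ vanish. We refer to combining equations in this way as *aggregation in base $B$*.

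**Lemma 2.7** *Consider at most $C$ pairs of integers $f_c\ge1$, $w_c\ge0$. Let $D,E\ge1$, suppose $0<|f_cw_{c'}-f_{c'}w_c|\le E$ for $c\ne c'$, and let $z>DE^C$ be an integer. If integers $\nu_c$ with $|\nu_c|\le D$ satisfy*
$$\sum_c\frac{\nu_c}{f_cz+w_c}=0,$$
*then all $\nu_c$ vanish.*

*Proof.* Put $\ell_c=f_cz+w_c$. Clearing denominators shows that $\ell_c$ divides $\nu_c\prod_{c'\ne c}\ell_{c'}$. Since $f_c\ell_{c'}\equiv f_cw_{c'}-f_{c'}w_c\pmod{\ell_c}$, it also divides $\nu_c\prod_{c'\ne c}(f_cw_{c'}-f_{c'}w_c)$. This number has absolute value below $z\le\ell_c$, so it is zero. Hence $\nu_c=0$. ■

### 2.3 Applying the method to crossing tiers

*Proof of Theorem 2.4.* Write the equation as $\sum_{i,w}\alpha_{iw}y_{iw}=\alpha_0$, where $1\le i<K$ and $0\le w<2^{H-4}$. Give the chosen variable the index $(i,w)=(1,0)$.

Name the tiers $R_0,R_1,S_0,S_1,U_0,\dots,U_{H-5}$. For each $w$ there are four signatures, $w00$, $w01$, $w10$ and $w11$. Each contains those $U_h$ for which binary digit $h$ of $w$ is one. It also contains one $R$-tier and one $S$-tier, named by its last two symbols.

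Give $U_h$ the weight $2^h$ and each of the other four tiers the weight $z$. Then $\lambda(c)=2z+w$ on all four signatures of $w$. Choose $z$ by Lemma 2.7 for the pairs $(2,w)$, with $D=2^K$ and $E=2^H$. Set
$$m_{ic}=1,\qquad g_i=2^{K-i},\qquad r_i=2^{H-3},\qquad s_c=\tfrac12\sum_ig_i.$$
There are $2^{H-2}$ signatures, so (A.2) holds and $n=4N$. Finally set
$$a_{i,w00}=-a_{i,w11}=(2z+w)\alpha_{iw},$$
and, for $w=0$ only, $e_{w00}=-e_{w11}=2z\alpha_0$. All other $a_{ic}$ and $e_c$ are zero.

Let $q$ solve (3) and (4). Applying Lemma 2.7 to the equation of $R_0$ gives, for each $w$,
$$0=u_{w00}+u_{w01}=\sum_i2^{K-i}(q_{i,w00}+q_{i,w01}-1).$$
By Remark 2.6, $q_{i,w00}+q_{i,w01}=1$. The same argument applies to $R_1$, $S_0$ and $S_1$. Hence there are $y_{iw}\in\{0,1\}$ with
$$q_{i,w00}=q_{i,w11}=y_{iw},\qquad q_{i,w01}=q_{i,w10}=1-y_{iw}. \tag{9}$$
Conversely, every array of the form (9) satisfies (3) and (4).

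For such an array, $v_{w00}=-v_{w11}$ and $v_{w01}=v_{w10}=0$. So the system is balanced, and (5) holds for every $U_h$. For each of the other four tiers, (5) reads $\pm(\sum\alpha_{iw}y_{iw}-\alpha_0)=0$. Now apply Lemma 2.5, and let the asset of cell $(i,w00)$ represent $y_{iw}$. ■

### 2.4 Applying the method to an arbitrary pattern

A general pattern need not contain the quadruples used above. We will instead couple classes through the band counts, and couple bands through the budgets. The first step is to arrange a formula in rows and columns.

A clause with literal values $l_1,l_2,l_3$ is satisfied exactly when
$$l_1+l_2+l_3+y'+y''=3 \tag{10}$$
for some $y',y''\in\{0,1\}$. The two sides of (10) never differ by more than three.

**Lemma 2.8** *Let $\phi$ be a 3-CNF formula with at most $pp'/300$ clauses. One can compute in polynomial time one equation for each row and each column of a $p\times p'$ array of 0/1 variables, so that the solutions project, on suitable entries, onto the satisfying assignments of $\phi$. The equation of a line with $\ell$ entries involves only those entries, and has integer data of magnitude $2^{O(\ell)}$.*

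*Proof.* We may assume that $\phi$ has a clause and, by symmetry, that the rows have length $p'\ge p$. Then $p'>17$, and $m=\lfloor p'/17\rfloor\ge p'/34$. Hence we can distribute the clauses among the rows, at most $m$ to a row.

Each clause receives five of the first $5m$ entries of its row. Three are copies of the variables in its literals, and two are slacks. Impose (10) on them.

Link consecutive copies of each variable. A link within a row becomes an equality between its ends. The other links form a loopless multigraph on the rows, of degree at most $6m$. Color its edges properly, by the greedy method, with $12m$ colors. A link of color $k$ receives the entries of its two rows in column $5m+k$. Equate these two entries to each other, and equate each to the end of the link in its own row. No entry serves two links, so these equations say exactly that all copies of each variable agree.

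Each line now carries at most as many equations as it has entries. Aggregate them in base 4. ■

*Proof of Theorem 2.3.* Put $p=\lfloor(K-1)/3\rfloor\ge K/6$ and $p'=\lfloor C/2\rfloor\ge C/3$, so that Lemma 2.8 applies. We use only the first $3p+1$ bands, setting $n_i=N_i=0$ for the others. We use only $2p'$ signatures, matched in pairs $\{c,\bar c\}$.

Index the rows of the array by $k=1,\dots,p$, with the chosen variable in row 1. Index the columns by one signature from each pair. Add complementary variables $y_{k\bar c}=1-y_{kc}$.

*Rows.* Fix $k$. Aggregate in base 4 the $p'$ equations $y_{kc}+y_{k\bar c}=1$ and, last, the equation of row $k$. Then add a large enough multiple of $\sum_cy_{kc}=p'$ to make all coefficients positive. For 0/1 variables, the original equations are equivalent to the resulting pair
$$\sum_ct_{kc}y_{kc}=\tau_k,\qquad\sum_cy_{kc}=p'. \tag{11}$$
Here the sums run over all $2p'$ signatures, and the $t_{kc}$ are integers with $1\le t_{kc}<M$, for a common integer $M=2^{O(C)}$.

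*Columns.* Write the equation of column $c$ as
$$\sum_k\alpha_{kc}y_{kc}=e_c. \tag{12}$$
For its partner put $\alpha_{k\bar c}=\alpha_{kc}$ and $e_{\bar c}=\sum_k\alpha_{kc}-e_c$.

*The array system.* Let $W=M^2+1$. Row $k$ uses three indices $i$, with the following data.

| $i$ | $g_i$ | $m_{ic}$ | $r_i$ | $a_{ic}$ |
|---|---|---|---|---|
| $3k-2$ | $(M+1)W^{p-k}$ | $t_{kc}$ | $\tau_k$ | $\alpha_{kc}/t_{kc}$ |
| $3k-1$ | $MW^{p-k}$ | $t_{kc}+1$ | $\sum_c(t_{kc}+1)-\tau_k-p'$ | $0$ |
| $3k$ | $W^{p-k}$ | $M-t_{kc}$ | $Mp'-\tau_k$ | $0$ |

Put $s_c=\sum_kM(t_{kc}+1)W^{p-k}$. The three indices of row $k$ contribute $MW^{p-k}\sum_c(t_{kc}+1)$ to $\sum_ig_ir_i$, so (A.2) holds. Also $n\le2MpC\le K2^{O(C)}$.

Let $\lambda_h=z+(H+1)^{h-1}$. Then $\lambda(c)=|c|z+w_c$, where $w_c=\sum_{h\in c}(H+1)^{h-1}$. In base $H+1$, the nonzero digits of $|c|w_{c'}$ occupy exactly the positions of $c'$. Hence $|c|w_{c'}\ne|c'|w_c$ for $c\neq c'$. Choose $z$ by Lemma 2.7, with $E=(H+1)^H$ and
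$$D=W^p+\max_c\Big(|e_c|+\sum_k|\alpha_{kc}|\Big).$$

*Its solutions.* Let $q$ solve (3) and (4). We have $u_c=\sum_kW^{p-k}\nu_{kc}$, where
$$\nu_{kc}=(M+1)q_{3k-2,c}+Mq_{3k-1,c}+q_{3k,c}-M(t_{kc}+1).$$
The bounds in (3) give $|\nu_{kc}|\le M(t_{kc}+1)<W$, and so $|u_c|\le D$. Every signature contains a tier, so Lemma 2.7 gives $u_c=0$ for all $c$. By Remark 2.6, every $\nu_{kc}$ is zero.

In particular $M$ divides $q_{3k-2,c}+q_{3k,c}$, which lies between $0$ and $M$. So these two entries are either both zero or both at their upper bounds. Consequently, for some $y_{kc}\in\{0,1\}$,
$$(q_{3k-2,c},\,q_{3k-1,c},\,q_{3k,c})=\big(t_{kc}y_{kc},\ (t_{kc}+1)(1-y_{kc}),\ (M-t_{kc})y_{kc}\big). \tag{13}$$

Conversely, any array of the form (13) has all $u_c=0$, and it satisfies (3) exactly when $y$ satisfies (11). Thus the solutions of (3) and (4) correspond to the 0/1 solutions of (11).

For these solutions, $v_c=\sum_k\alpha_{kc}y_{kc}-e_c$ is an integer of absolute value at most $D$, and $v_{\bar c}=-v_c$. So the system is balanced, and by Lemma 2.7, (5) is equivalent to (12). Apply Lemma 2.5, and let any asset of cell $(3k-2,c)$ represent $y_{kc}$. ■

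## 3 Limits on algorithms and relaxations

### 3.1 Running time

By the sparsification lemma [IPZ01], ETH implies that there is $\sigma_0>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\sigma_0m})$.

Besides $V^*$, we consider the simplest robust portfolio problem of [B07], with no variance term:
$$R^*=\max\Big\{\min_{\delta\in\mathcal D}(\bar\mu-\delta)^Tx\ :\ x\ge0,\ \textstyle\sum_jx_j=1\Big\}.$$

**Theorem 3.1** *Assume ETH. There is an absolute constant $\sigma>0$ for which the following hold, even when $\gamma_i=i/K$, $\mathcal D\ne\emptyset$, and $x$ is a unit vector.*

*(a) Fix any pattern with $C\ge2$, and let $K$ be part of the input. Whether $V^*(x)>0$ cannot be decided in time $2^{\sigma KC}L^{O(1)}$.*

*(b) Fix any $K\ge2$, and let the tiers be part of the input. Whether $V^*(x)>0$ cannot be decided in time $2^{\sigma K2^H}L^{O(1)}$.*

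*(c) In the setting and time of (b), $R^*$ cannot be computed within relative error $1/(8K)$.*

*In particular, (a) and (b) exclude every finite approximation factor for $V^*(x)$.*

*Proof.* Let $\phi$ have $m$ clauses, with $m$ large.

(a) Add a variable $y_0$. Replace each clause $l_1\vee l_2\vee l_3$ by $(l_1\vee l_2\vee y')\wedge(\neg y'\vee l_3\vee\neg y_0)$, with a new $y'$ for each clause. The new formula is satisfied when $y_0=0$ and all $y'=1$. It has a solution with $y_0=1$ exactly when $\phi$ is satisfiable.

Apply Theorem 2.3 with $K=\lceil10800m/C\rceil$ and $i(y_0)=1$. Let $x$ be the unit vector of asset $j(y_0)$. By (2), $V^*(x)>0$ exactly when $\phi$ is satisfiable. The pattern is fixed, so the reduction takes time polynomial in $m$, and $KC\le10800m+C$. A small enough $\sigma$ contradicts ETH.

(b) Aggregate the equations (10) in base 4. This gives one equation $\sum_{k=1}^{5m}\alpha_ky_k=\alpha_0$ that has a 0/1 solution exactly when $\phi$ is satisfiable.

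Let $H$ be least with $N=(K-1)2^{H-4}\ge5m+2$. Then $K2^H\le64(5m+2)$. Put $\alpha_{5m+1}=\sum_{k=1}^{5m}\alpha_k-2\alpha_0$, put $\alpha_k=0$ for larger $k$, and consider
$$2\sum_{k=1}^{N-1}\alpha_ky_k=y_0\sum_{k=1}^{N-1}\alpha_k. \tag{14}$$
The zero vector is a solution. The solutions with $y_0=1$ are closed under complementing all the other variables. When $y_0=y_{5m+1}=1$, (14) reduces to the original equation. Hence (14) has a solution with $y_0=1$ exactly when $\phi$ is satisfiable. Apply Theorem 2.4 with $y_0$ as the chosen variable, and conclude as in (a).

(c) Use the model of (b). Let $j_0=j(y_0)$ and $\mu^+=\max_j\bar\mu_j$. Decrease $\xi$ if necessary, so that $\xi|a_{ic}|\le\gamma_1/24$ for all cells. Asset $j_0$ has $i=1$ and $w=0$, and $g_1\ge2$. So (6) gives $\bar\mu_{j_0}\ge(1-\gamma_1/24)\mu^+$.

If $\phi$ is unsatisfiable, then $j_0$ never suffers a shortfall, and $R^*\ge(1-\gamma_1/24)\mu^+$.

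If $\phi$ is satisfiable, take the zero solution of (14) and two complementary solutions with $y_0=1$. Every variable takes both values among these three. By (9), every asset $j$ has $\delta_j\ge\gamma_1\bar\mu_j$ in at least one of the three corresponding scenarios. Averaging over them gives $R^*\le(1-\gamma_1/3)\mu^+$.

An estimate with relative error $\gamma_1/8$ lies above $(1-\gamma_1/6)\mu^+$ in the first case and below it in the second. ■

On the instances of (b) we have $n<K2^H$, so for fixed $\epsilon$ the bound (1) is $2^{O(K2^H\log(K2^H))}$. There it is optimal up to a logarithmic factor in the exponent.

For general $n$, the following result nearly attains the lower bounds. It does not need Assumption 2.1, and it is proved in the Appendix.

**Theorem 3.2** *Consider any model with a pattern of size $C$, and let $d=K(C+1)$. Given $x\ge0$ and $0<\epsilon<1$, one can find $\delta\in\mathcal D$ with $x^T\delta\ge(1-\epsilon)V^*(x)$, or determine that $\mathcal D=\emptyset$, in deterministic time $2^{O(d/\epsilon)}d^{O(d)}L^{O(1)}$. A randomized algorithm does so with high probability in time $2^{O(d/\epsilon)}(\log 2d)^{O(d)}L^{O(1)}$.*

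### 3.2 Convex relaxations

A *relaxation of size $s$* is a set $\mathcal R\supseteq\mathcal D$ that is an affine image of $\{u:A(u)\succeq0\}$, where $A$ is an affine map into the symmetric matrices of order $s$. This includes linear programs with $s$ inequalities and second-order cone programs of total cone dimension $s$, with any number of auxiliary variables. The relaxation has *ratio* $\rho$ if $x^T\delta\le\rho V^*(x)$ for all $\delta\in\mathcal R$ and all $x\ge0$.

For a set $S$ of vertices of a graph, let $\operatorname{stab}(S)$ be the largest size of a stable subset of $S$. We use the following form of [PP26, Main Theorem 4].

**Theorem 3.3 (Pelleriti and Pokutta)** *For each $\alpha\ge1$ there are $\sigma'>0$ and an integer $D$ such that, for all large $N'$, some graph with $N'$ vertices and maximum degree at most $D$ has the following property. Suppose an affine image of $\{u:A(u)\succeq0\}$ contains the incidence vectors of all stable sets, and satisfies $\sum_{v\in S}y_v\le\alpha\operatorname{stab}(S)$ for all $S$. Then $A$ has order at least $2^{\sigma'N'}$.*

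**Theorem 3.4** *For each $\rho\ge1$ there is $\sigma_\rho>0$ such that the following hold whenever $KC$, respectively $K2^H$, is large enough.*

*(a) For every $K\ge4$ and every pattern with $C\ge2$, some nonempty model with that pattern and $n\le K2^{O(C)}$ has no relaxation of ratio $\rho$ and size below $2^{\sigma_\rho KC}$.*

*(b) For every $K\ge2$ and $H\ge4$, some nonempty model with $n<K2^H$ has no relaxation of ratio $\rho$ and size below $2^{\sigma_\rho K2^H}$.*

*These models have geometrically spaced endpoints. With $\gamma_i=i/K$ instead, both statements hold for ratio $1+\sigma/K$, with an absolute constant $\sigma>0$ in place of $\sigma_\rho$.*

*Proof.* Take a graph from Theorem 3.3, with $\alpha$ to be chosen. Its stable sets are the satisfying assignments of a formula with at most $(D+1)N'$ clauses: $\neg u\vee\neg v$ for each edge, and $v\vee\neg v$ for each vertex. Represent them by Theorem 2.3, or by Theorem 2.4 after aggregating (10). We may take $N'$ proportional to $KC$, respectively $K2^H$, with a constant that depends only on $D$.

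Let $\beta=\max_i\gamma_{i-1}/\Delta_i$. For a vertex set $S$, put $x_{j(v)}=1/(\bar\mu_{j(v)}\Delta_{i(v)})$ for $v\in S$, and $x_j=0$ elsewhere. By (2),
$$x^T\delta=\sum_{v\in S}y_v(\delta)+o_S,\qquad 0\le o_S\le\beta|S|\le\beta(D+1)\operatorname{stab}(S),$$
where $o_S$ does not depend on $\delta$. Hence $V^*(x)=\operatorname{stab}(S)+o_S$. On a relaxation of ratio $\rho$ we therefore have
$$\sum_{v\in S}y_v(\delta)\le\big(\rho+(\rho-1)\beta(D+1)\big)\operatorname{stab}(S). \tag{15}$$

For constant $\rho$, choose $\alpha=2\rho$ and then $\gamma_i=(D+2)^{i-K}$ for $i\ge1$. Assumption 2.1 holds and $\beta\le1/(D+1)$, so the factor in (15) is at most $\alpha$.

For $\gamma_i=i/K$, choose $\alpha=2$ and $\rho=1+1/((D+1)K)$. Now $\beta=K-1$, and the factor is again at most $\alpha$.

In both cases Theorem 3.3 applies to the image of $\mathcal R$ under (2). ■

The relaxed histogram model of [B07] has size $O(Kn+H)$. On the instances of (b), tightening it to any constant ratio takes $2^{\Omega(n)}$ cuts, although there are only $O(\log n)$ tiers. Even for $H\ge\log_2K$ pairwise disjoint tiers, (a) gives the bound $n^{\Omega(K)}$.

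## 4 Conclusion

Under ETH and at fixed accuracy, the product of bands and classes is the right exponent for the adversarial problem, up to the overhead of integer programming in that many variables. The same product bounds from below the exponent in the size of accurate convex models. We have not proved a matching upper bound on that size.

Our examples have $n_i=N_i$, budgets with no slack, and data with polynomially many digits. They are consistent with the good performance on real data reported in [B07]. They show that an explanation of that performance must use more than the number of bands and the arrangement of the tiers.

## References

[B07] D. Bienstock, Histogram models for robust portfolio optimization, *J. Computational Finance* **11** (2007). Numbering follows the July 2007 manuscript.

[BD12] C. Büsing and F. D'Andreagiovanni, New results about multi-band uncertainty in robust optimization, *Proc. SEA* (2012).

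[BDW26] K. Bringmann, A. Dürr and K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999.

[BS04] D. Bertsimas and M. Sim, The price of robustness, *Operations Research* **52** (2004).

[C53] C. Clos, A study of non-blocking switching networks, *Bell System Technical J.* **32** (1953).

[D12] D. Dadush, *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*, Ph.D. thesis, Georgia Tech (2012).

[DGK24] I. Doron-Arad, F. Grandoni and A. Kulik, Unsplittable flow on a short path, arXiv:2407.10138.

[DO06] J. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.* **17** (2006).

[IK75] O. Ibarra and C. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, *J. ACM* **22** (1975).

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001).

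[J10] K. Jansen, An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables, *SIAM J. Discrete Math.* **24** (2010).

[JOP25] K. Jansen, F. Ohnesorge and L. Pirotton, A tight double-exponentially lower bound for high-multiplicity bin packing, arXiv:2512.02691.

[KLMPS24] Ł. Kowalik, A. Lassota, K. Majewski, M. Pilipczuk and M. Sokołowski, Detecting points in integer cones of polytopes is double-exponentially hard, *Proc. SOSA* (2024).

[KZ20] M. Koutecký and J. Zink, Complexity of scheduling few types of jobs on related and unrelated machines, arXiv:2009.11840.

[L83] H.W. Lenstra, Integer programming with a fixed number of variables, *Math. Oper. Res.* **8** (1983).

[PP26] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.

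[RG96] R. Ravi and M. Goemans, The constrained minimum spanning tree problem, *Proc. SWAT* (1996).

[RR23] V. Reis and T. Rothvoss, The subspace flatness conjecture and faster integer programming, arXiv:2303.14605.

[W18] D. Wojtczak, On strong NP-completeness of rational problems, *Proc. CSR* (2018).

## A Appendix

### A.1 The approximation scheme

We prove Theorem 3.2. The method combines three known devices: separating large from small contributions [IK75], keeping few variables integral [J10], and rounding along an edge of a polytope [RG96].

A bounded mixed-integer linear program with $d$ integer variables can be solved in time $d^{O(d)}$ times a polynomial [D12, Theorem 7.1.2], or in randomized time $(\log2d)^{O(d)}$ times a polynomial [RR23, Theorem 5]. These results find a lattice point in a convex set given by a separation oracle. As in [L83], they are applied to the projection on the integer variables, here with binary search on the objective.

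Treat the assets outside all tiers as one more class. We may assume that $1/\epsilon$ is an integer, and it suffices to reach $(1-2\epsilon)V^*$.

**Step 0.** If $V^*>0$, it is the value of a linear program of polynomial length. So polynomially many powers of two include a value $V$ with $V\le V^*<2V$. Run the remaining steps for each candidate $V$, with $\theta=\epsilon V/d$, and output the best vector found. If none is found, report that $\mathcal D=\emptyset$.

**Step 1.** Give each class a list of *slots*. Give each asset $j$ of the class a list of *options*, each with a slot, a shortfall and a *credit*.

- There is one *idle* slot. Its option has zero shortfall and zero credit.
- Each band $i$ has one *light* slot. Consider the interval of values $\delta_j$ in band $i$ with $x_j\delta_j\le\theta$. If it is nonempty, its two ends are options, with credit $x_j\delta_j$.
- Each band $i$ has a *heavy* slot for every integer $t\ge0$ with $\theta(1+\epsilon)^t\le2V$. Its option is the least $\delta_j$ in band $i$ with $x_j\delta_j\ge\theta(1+\epsilon)^t$, if there is one. The credit is $\theta(1+\epsilon)^t$.

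**Step 2.** Enumerate all nonnegative integer totals $z_{cit}$ for the heavy slots such that
$$\sum_{c,i,t}z_{cit}(1+\epsilon)^t\le2d/\epsilon. \tag{16}$$

**Step 3.** For each choice, maximize total credit over nonnegative weights on the options, subject to the following constraints. The weights of each asset sum to one. Each heavy slot has its prescribed total weight, and each light slot has an integer total weight. The slots of band $i$ together have weight in $[n_i,N_i]$. The weighted shortfalls satisfy (H.6). This program has at most $d$ integer variables.

**Step 4.** If it is feasible, round each class as follows. Let $B$ be the polytope of weights for the class that have the slot totals just computed. Find a vertex of maximum credit in the part of $B$ where the total shortfall of the class is at most its current value. This point is a vertex of $B$ or lies on an edge of $B$. In the latter case, move to an end of the edge with least total shortfall.

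We first bound the work. We use $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, and $\sum_{t\ge0}e^{-1-\epsilon t}\le1/\epsilon$. The number of solutions of (16) is then at most
$$e^{2d/\epsilon}\prod_{t\ge0}\big(1-e^{-(1+\epsilon)^t}\big)^{-d}\le\exp\Big(\frac{2d}\epsilon+2d\sum_{t\ge0}e^{-1-\epsilon t}\Big)\le e^{4d/\epsilon}.$$
They can be listed by backtracking. This gives the stated running times.

Next we check the rounding. All slot totals of a class are integers, including the idle total. So $B$ is a transportation polytope, and its vertices choose one option for each asset. Step 4 preserves the band counts and does not increase the shortfall of any class. Every tier is a union of classes, so the result lies in $\mathcal D$.

Adjacent vertices of $B$ differ along a single cycle, which exchanges at most one option in each slot. An exchange in an idle or heavy slot leaves the credit unchanged, and an exchange in a light slot changes it by at most $\theta$. Step 4 therefore loses at most $K\theta$ per class, and at most $d\theta=\epsilon V$ in all.

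Finally, take an optimal $\delta^*$ and the correct $V$. An asset in no band takes the idle option. An asset in a band with $x_j\delta_j^*\le\theta$ is a convex combination of its light options in that band. Any other asset takes the heavy option of its band for which $\theta(1+\epsilon)^t\le x_j\delta^*_j<\theta(1+\epsilon)^{t+1}$, and this does not increase its shortfall.

The resulting heavy totals satisfy (16), because $V^*<2V$. So some program in Step 3 has value at least $V^*/(1+\epsilon)$. Credit never exceeds true value, so the output has value at least
$$V^*/(1+\epsilon)-\epsilon V\ge(1-2\epsilon)V^*.$$
If $V^*=0$, the choice $z=0$ yields a point of $\mathcal D$ for any $V$. ■
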